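# Recovering Latent Tree Structures by Cutting One Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

The topology of a latent tree has to be learned from its leaves, usually without knowing how many states the hidden variables have. Ishteva, Park and Song proposed a nuclear norm quartet test for this task. Their main result is that the resulting algorithm is consistent, with an error probability that is exponentially small in the sample size. We give a short, self-contained proof. The key step is to cut a single edge of the tree. This moves the distribution of a quartet, in $\ell_1$ norm, by no more than the dependence carried by that edge, and the $\ell_1$ norm controls all three unfoldings at once. The argument needs no matrix factorization and no expansion along paths, and it works under a weaker recovery condition. We also settle the unspecified constant in the finite sample bound. It can be taken to depend only on the number $n$ of observed states, and its best value is $e^{\Theta(n^2)}$.

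## 1 Introduction

A latent tree explains the dependence among many observed variables through hidden ones, and learning its topology is the first step in fitting such a model. Quartet based methods reduce this problem to deciding how four leaves are paired. When the decisions are correct, $O(d\log d)$ of them determine a tree with $d$ leaves (Pearl and Tarsi, 1986).

One family of methods works with pairwise statistics. It includes the spectral quartet test of Anandkumar et al. (2011), which takes the number $k$ of hidden states as an input, and spectral neighbor joining (Jaffe et al., 2020). Another family uses the fact that a joint probability table has low rank when it is unfolded along an edge of the tree (Eriksson, 2005; Allman and Rhodes, 2008). Ishteva, Park and Song (2012), henceforth IPS, replaced the rank by the nuclear norm and obtained a test that does not need $k$.

The main result of IPS consists of the two theorems in their Section 5, a recovery theorem and its finite sample version. Their proof is the only earlier one we know. It writes the unfoldings in terms of Khatri–Rao and Kronecker products, and bounds the perturbation of each type away from the independent case. It then passes from edges to paths by expanding a product of perturbed tables and inverse marginals. This last step needs a condition on the smallest hidden probability.

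Our goal is to prove the result without these steps. We keep the idea of IPS of comparing with the independent case, but we compare the two *distributions*, before they are unfolded. The only tool is the classical fact that a stochastic map does not increase $\ell_1$ distance. One line then covers all three unfoldings and paths of every length. The condition on the smallest hidden probability disappears, and a factor $k^2+k$ in the recovery condition becomes $2k$.

Using the same stability estimate with the inequality of McDiarmid (1989), we obtain the finite sample theorem with twice the exponent. IPS state that theorem "for a constant $c$". Our $c$ depends on $n$ and on nothing else. This is the most one can ask, since we show that the statement is false with an absolute constant. The complete proof of the two theorems is in §§8–11 of the appendix. The examples in Section 6 concern their scope and are not used in the proof.

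## 2 Latent Tree Graphical Models

We consider a tree $\mathcal T$ whose leaves are observed variables $X_1,\dots,X_d$, $d\ge4$, with $n$ states each. Its internal nodes are hidden variables with $k$ states each, where $2\le k\le n$. Every hidden state has positive probability, as in IPS, who invert the hidden marginals. We write $P_U$ and $P_{UV}$ for marginal tables, and abbreviate $P_{X_i}$ and $P_{X_iX_j}$ to $P_i$ and $P_{ij}$.

**Factorization of distribution.** Root the tree at a hidden node. The joint distribution is the product of the root marginal and of one conditional probability table (CPT) for each other node given its parent. The first two assumptions of IPS are that **(A1)** these CPTs have rank $k$, and **(A2)** hidden nodes have degree $3$.

**Dependence across an edge.** Call an edge $e=UV$ *hidden* if both its ends are hidden, and put
$$\Delta_e=P_{UV}-P_UP_V^\top .$$
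IPS require that **(A3)** the rows and columns of this perturbation sum to zero. This says that $P_U$ and $P_V$ are the true marginals, so it is built into our definition. Under (A1) the columns of a CPT are distinct, so $U$ and $V$ are dependent:
$$\Delta_e\ne0. \tag{1}$$

**Quartet.** Under (A2), any four leaves split in exactly one way into two pairs whose connecting paths are disjoint. This split is their *quartet relation*, and we label the leaves so that it is $\{\{1,2\},\{3,4\}\}$. The two paths are joined by the *middle path*, which runs from a node $H$ on the first to a node $G$ on the second. The middle path has at least one edge. Each of its edges is hidden and separates $X_1,X_2$ from $X_3,X_4$.

## 3 Resolving Quartet Relations with the Nuclear Norm

In this section we recall the test of IPS and describe it by a single function of a tensor. We write $\|\cdot\|_*$ for the sum of the singular values, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of the absolute values of all entries.

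### 3.1 Unfolding the 4th Order Tensor

An $n\times n\times n\times n$ tensor $\mathcal Q$ has three $n^2\times n^2$ unfoldings $A(\mathcal Q)$, $B(\mathcal Q)$ and $C(\mathcal Q)$. Their rows are indexed by $(x_1,x_2)$, $(x_1,x_3)$ and $(x_1,x_4)$ respectively, and their columns by the remaining pair. Let $\mathcal P$ be the joint probability table of a quartet.

> **Algorithm 1** (quartet test of IPS)
>
> 1. Form the empirical table $\widehat{\mathcal P}$ of $m$ i.i.d. samples.
> 2. Return the pairing whose unfolding of $\widehat{\mathcal P}$ has the least nuclear norm.

We say that the test runs *on exact tables* when $\mathcal P$ is used in place of $\widehat{\mathcal P}$.

### 3.2 Stability of the Nuclear Norm Gap

Define
$$\operatorname{gap}(\mathcal Q)=\min\{\|B(\mathcal Q)\|_*,\|C(\mathcal Q)\|_*\}-\|A(\mathcal Q)\|_* .$$
The test is correct whenever the table it receives has positive gap. We need only one property of this function (see appendix, §9 for proof).

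**Lemma 1.** *For any two tensors,*
$$|\operatorname{gap}(\mathcal Q)-\operatorname{gap}(\mathcal Q')|\le2\min\{\|\mathcal Q-\mathcal Q'\|_1,\ n\|\mathcal Q-\mathcal Q'\|_F\}.$$

## 4 Recovery Conditions and Finite Sample Guarantee for Quartets

The margin of a quartet is $\alpha=\operatorname{gap}(\mathcal P)$. We bound it by comparison with the independent case.

**When $H$ and $G$ are made independent**, with their marginals and the conditional laws of the leaves unchanged, the table of the quartet becomes
$$\mathcal P_\perp(x_1,x_2,x_3,x_4)=P_{12}(x_1,x_2)\,P_{34}(x_3,x_4).$$
The number $\theta=\operatorname{gap}(\mathcal P_\perp)$ is what IPS call the *excessive dependence*.

**When $H$ and $G$ are dependent**, we do not need to compute their joint table. Making the two ends of any one edge of the middle path independent already turns $\mathcal P$ into $\mathcal P_\perp$. This gives the following bound (see appendix, §9 for proof).

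**Lemma 2.** *For every edge $e$ of the middle path, $\alpha\ge\theta-2\|\Delta_e\|_1$.*

A positive margin survives sampling (see appendix, §11 for proof).

**Lemma 3.** *If $\alpha>0$, then Algorithm 1 errs with probability at most $\exp(n^2/2-m\alpha^2/16)$.*

## 5 Building the Latent Tree from Quartets

**Algorithm.** IPS assemble the tree by the divide-and-conquer insertion of Pearl and Tarsi (1986). We make the balancing step explicit by keeping a set of candidate edges. This formulation and its analysis are standard; see Emamjomeh-Zadeh and Kempe (2018) and Lin (2026, §3.1).

A *branch* at a node $R$ is a component left by deleting $R$, together with its edge to $R$. A *centroid* of a tree is a node whose deletion leaves no component with more than half of the nodes.

> **Algorithm 2** (tree building)
>
> Start with the star on $X_1,X_2,X_3$. For $i=3,\dots,d-1$:
>
> 1. Let $S$ be the set of all edges of the current tree.
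> 2. While $|S|>1$, take a centroid $R$ of the subtree formed by $S$. Choose one leaf from each of the three branches of the current tree at $R$, and run Algorithm 1 on these leaves and $X_{i+1}$. Keep in $S$ only the edges in the branch whose leaf is paired with $X_{i+1}$.
> 3. Subdivide the remaining edge and attach $X_{i+1}$ there. If no edge remains, report failure.

The free choices may be deterministic or random, and they use the data only through earlier test answers. Logarithms are natural unless a base is shown. We include a proof of the next lemma for completeness (see appendix, §10).

**Lemma 4.** *Under (A2), if all its tests are answered correctly, Algorithm 2 returns $\mathcal T$ after at most $3d\log d$ tests.*

**Tree recovery conditions and guarantees.** Let $\theta_{\min}$ and $\alpha_{\min}$ be the minima of $\theta_q$ and $\alpha_q$ over all quartets $q$. Let $\gamma_{\min}$ be the least probability of a hidden state. The last assumption of IPS is
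$$\textbf{(A4)}\qquad \|\Delta_e\|_F\le\min\Big\{\frac{\theta_{\min}}{k^2+k},\ \gamma_{\min}\Big\}\quad\text{for every hidden edge }e.$$
This is the form used in their appendix. Their main text imposes the bound on $P_{HG}-P_HP_G^\top$ for every quartet. That includes the form above, because each hidden edge is the middle path of some quartet.

Our proof uses only the following consequence of (A1)–(A4):
$$\textbf{(A4$'$)}\qquad\text{every quartet }q\text{ has an edge }e\text{ on its middle path with }2\|\Delta_e\|_1<\theta_q .$$
For example, (A4′) holds if $\|\Delta_e\|_F<\theta_{\min}/(2k)$ on every hidden edge. The two theorems follow (see appendix, §10 and §11 for proofs).

**Theorem 5.** *Assume (A1)–(A4), or just (A2) and (A4′). Then $\alpha_{\min}>0$, and Algorithm 2 on exact tables returns $\mathcal T$.*

**Theorem 6.** *Under the same assumptions, Algorithm 2 with $m$ i.i.d. samples fails to return $\mathcal T$ with probability at most*
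$$3\,d\log d\cdot\exp\Big(\frac{n^2}{2}-\frac{m\alpha_{\min}^2}{16}\Big).$$
*In particular, for every $m$ it succeeds with probability at least*
$$1-8c\cdot d\log d\cdot e^{-m\alpha_{\min}^2/32}, \tag{2}$$
*where $c=\frac38e^{n^2/2}$. For $m\ge16n^2/\alpha_{\min}^2$ one may take $c=\frac38$.*

Formula (2) is the guarantee stated by IPS.

## 6 Examples

We examine how the two theorems compare with the original statements. Both propositions are proved in the appendix, §12.

### 6.1 Dependence on the Number of Observed States

IPS derive (2) from a dimension-free bound on the error of an empirical nuclear norm, for which they cite Rosasco et al. (2010). For positive operators, such as the kernel operators of that work, the nuclear norm is the trace and hence linear. Unfoldings need not be positive semidefinite, and their empirical nuclear norms are biased upwards. The bias can be large enough to reverse the test.

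**Proposition 7.** *For every sufficiently large $n$ there are a model with $d=4$ and $k=3$ and a sample size $m=\Theta(n^2)$ such that (A1)–(A4) hold, $\alpha_{\min}\ge1/50$, and Algorithm 2 fails with probability at least $1/4$. Hence any $c$ that makes (2) valid for all models with $n$ observed states and all $m$ satisfies $c\ge e^{\Omega(n^2)}$.*

So the dimension-free bound does not hold for unfoldings, and $\log c$ in Theorem 6 has the optimal order.

### 6.2 Trees Covered by the Recovery Conditions

Assumption (A4) asks every hidden edge to be weak compared with $\theta_{\min}$. In a large tree, however, weak edges make $\theta_{\min}$ small. Condition (A4′) avoids this conflict by comparing each quartet only with its own middle path.

**Proposition 8.** *Assumptions (A1)–(A4) can hold together only if $d\le6$. In contrast, every topology satisfying (A2) carries a model satisfying (A1)–(A3) and (A4′).*

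Condition (A4′) is still a condition of weak dependence, and the models we construct have very weak edges far from the leaves.

## 7 Conclusion

We have derived the guarantees for the nuclear norm quartet test from the $\ell_1$ stability of one function. Comparing the true table with the table obtained by cutting an edge gives consistency. Comparing empirical tables that differ in one sample gives the exponential decay. The first comparison uses neither the length of a path nor the number of hidden states, and it applies to any quartet score that is Lipschitz in $\ell_1$.

# Appendix

## 8 Properties Used

**Norms.** For every matrix $M$,
$$\|M\|_*\le\|M\|_1,\qquad\|M\|_*\le\sqrt{\operatorname{rank}M}\,\|M\|_F. \tag{3}$$
The first is the triangle inequality applied to $M=\sum_{i,j}M_{ij}e_ie_j^\top$. The second is Cauchy–Schwarz for the singular values.

**Empirical tables.** The entry $\widehat{\mathcal P}(x)$ has mean $\mathcal P(x)$ and variance at most $\mathcal P(x)/m$. Summing over $x$ and using Cauchy–Schwarz gives
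$$\mathbb E\|\widehat{\mathcal P}-\mathcal P\|_F\le1/\sqrt m. \tag{4}$$

**Bounded differences** (McDiarmid, 1989). Let $Z$ be a function of $m$ independent random variables that changes by at most $L$ when any one of them is changed. Then for $t\ge0$,
$$\mathbb P\{Z\le\mathbb EZ-t\}\le\exp\big(-2t^2/(mL^2)\big). \tag{5}$$

## 9 Recovery Conditions for a Quartet

**Proof of Lemma 1.** An unfolding of $\mathcal Q-\mathcal Q'$ has the same entries as $\mathcal Q-\mathcal Q'$ and has rank at most $n^2$. By (3) and the triangle inequality, each of the three nuclear norms changes by at most $\min\{\|\mathcal Q-\mathcal Q'\|_1,\,n\|\mathcal Q-\mathcal Q'\|_F\}$. The gap changes by at most twice as much. ∎

**Proof of Lemma 2.** Let $e=UV$, with $U$ on the side of $X_1,X_2$. The Markov property at this edge gives
$$(\mathcal P-\mathcal P_\perp)(x_1,x_2,x_3,x_4)=\sum_{u,v}\Delta_e(u,v)\,P(x_1,x_2\mid u)\,P(x_3,x_4\mid v). \tag{6}$$
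Take absolute values and sum over $x_1,\dots,x_4$. The conditional distributions sum to one, so $\|\mathcal P-\mathcal P_\perp\|_1\le\|\Delta_e\|_1$. Now apply Lemma 1. ∎

## 10 Recovery Conditions for the Latent Tree

**Proof of Lemma 4.** Suppose the current tree is the one induced by $\mathcal T$ on $X_1,\dots,X_i$, with nodes of degree two suppressed. The tree induced on $X_1,\dots,X_{i+1}$ is obtained by attaching $X_{i+1}$ to one of its edges, say $e^*$.

The set $S$ stays connected. A centroid of it is found by walking towards a component with more than half of the nodes until there is none. When $|S|\ge2$, a centroid is not a leaf of $S$, so it has three branches in the current tree. A correct test selects the branch containing $e^*$, so $e^*$ stays in $S$.

The subtree $S$ has $|S|+1$ nodes, so a test leaves at most $\lfloor(|S|+1)/2\rfloor=\lceil|S|/2\rceil$ edges. Hence $e^*$ is found after at most $\lceil\log_2(2i-3)\rceil\le\log_2(4d)\le3\log d$ tests. Induction on $i$ finishes the proof. ∎

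**Proof of Theorem 5.** Assume (A1)–(A4). For every quartet $q$ and every hidden edge $e$,
$$2\|\Delta_e\|_1\le2k\|\Delta_e\|_F<(k^2+k)\|\Delta_e\|_F\le\theta_q .$$
The first step is Cauchy–Schwarz, the second uses (1) and $k\ge2$, and the third is (A4). Thus (A4′) holds.

Under (A4′), Lemma 2 gives $\alpha_q>0$ for every quartet. All tests on exact tables are therefore correct, and Lemma 4 applies. ∎

## 11 Statistical Guarantees

**Proof of Lemma 3.** Let $Z=\operatorname{gap}(\widehat{\mathcal P})$. By Lemma 1 and (4), $\mathbb EZ\ge\alpha-2n/\sqrt m$. Changing one sample moves $\widehat{\mathcal P}$ by at most $2/m$ in $\ell_1$, so by Lemma 1 it moves $Z$ by at most $4/m$. With $t=\max\{0,\alpha-2n/\sqrt m\}$, inequality (5) gives
$$\mathbb P\{Z\le0\}\le e^{-mt^2/8},$$
the case $t=0$ being trivial. Finally, $\alpha\le t+2n/\sqrt m$ implies $m\alpha^2\le2mt^2+8n^2$, that is, $mt^2/8\ge m\alpha^2/16-n^2/2$. ∎

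**Proof of Theorem 6.** Fix any internal randomness of Algorithm 2 and consider the run in which every answer is correct. By Lemma 4, it queries at most $3d\log d$ quartets and returns $\mathcal T$. This list of quartets does not depend on the sample. If the empirical test is correct on the whole list, the actual run coincides with this run step by step.

Since $\alpha_{\min}>0$ by Theorem 5, Lemma 3 and a union bound over the list give the first claim. It implies (2) with $8c=3e^{n^2/2}$. If $m\alpha_{\min}^2\ge16n^2$, then $n^2/2\le m\alpha_{\min}^2/32$, so $8c=3$ suffices. ∎

## 12 Details of the Examples

Both proofs use an explicit form of $\theta$. As IPS observed, $A(\mathcal P_\perp)$ has rank one, while the other two unfoldings are Kronecker products of $P_{12}$ with $P_{34}$ and with $P_{34}^\top$. Writing $D_{ij}=\|P_{ij}\|_*-\|P_{ij}\|_F\ge0$, we get
$$\theta=\|P_{12}\|_*\|P_{34}\|_*-\|P_{12}\|_F\|P_{34}\|_F=D_{12}\|P_{34}\|_*+D_{34}\|P_{12}\|_F. \tag{7}$$

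### 12.1 Proof of Proposition 7

**The model.** For $n\ge18002$, set
$$b=\lfloor(n-2)/18000\rfloor,\qquad a=18000\,b,\qquad m=900\,b^2 .$$
Attach $X_1,X_2$ to $H$ and $X_3,X_4$ to $G$, and let
$$P_{HG}=(1-\varepsilon)pp^\top+\varepsilon\operatorname{diag}(p),\qquad p=(\tfrac18,\tfrac18,\tfrac34)^\top,\qquad\varepsilon=\tfrac1{400}.$$
A leaf copies its hidden neighbor when that neighbor is in state $1$ or $2$. When the neighbor is in state $3$, the leaves $X_1,X_3$ are uniform on $\{3,\dots,a+2\}$, and the leaves $X_2,X_4$ are uniform on $\{3,\dots,b+2\}$.

The matrix $P_{HG}$ is positive definite, and the columns of each leaf CPT have disjoint supports. So (A1)–(A3) hold. Both $P_{12}$ and $P_{34}$ have nonzero singular values $\frac18$, $\frac18$ and $s=3/(4\sqrt{ab})$, so (7) gives $\theta=\frac1{32}+\frac s2$.

The matrix $\Delta=\varepsilon(\operatorname{diag}(p)-pp^\top)$ is positive semidefinite with trace at most $\varepsilon$. Hence $\|\Delta\|_F\le\varepsilon<\min\{\theta/12,1/8\}$, which is (A4). Also $\|\Delta\|_1\le2\varepsilon$, so Lemma 2 gives $\alpha\ge\frac1{32}-\frac1{100}>\frac1{50}$.

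**The correct unfolding.** Let $\widehat A=A(\widehat{\mathcal P})$. Call a sample *isolated* if it has $H=G=3$ and no other sample falls in its row or its column of $\widehat A$. Each such row or column has probability at most $1/(ab)$. A given sample is therefore isolated with probability at least
$$\frac9{16}\Big(1-\frac{2m}{ab}\Big)=\frac{81}{160}>\frac12 .$$
Let $W$ be the matrix with ones at the positions of the isolated samples and zeros elsewhere. It has spectral norm at most $1$, so $\|\widehat A\|_*\ge\operatorname{tr}(W^\top\widehat A)$. This trace is the fraction of isolated samples, and thus $\mathbb E\|\widehat A\|_*>\frac12$.

**An incorrect unfolding.** Let $B=B(\mathcal P)$ and $\widehat B=B(\widehat{\mathcal P})$. Given $H$ and $G$, the leaves are independent. The conditional table then unfolds to a rank one matrix, whose nuclear norm is the product of the Euclidean norms of the four conditional laws. This product is $1$ if neither hidden state is $3$, and at most $1/\sqrt{ab}$ otherwise. Hence
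$$\|B\|_*\le\tfrac1{16}+\varepsilon+\tfrac1{\sqrt{ab}}<\tfrac1{10}.$$
The matrix $\widehat B-B$ has at most $(b+2)^2$ nonzero columns. By (3) and (4), $\mathbb E\|\widehat B-B\|_*\le(b+2)/\sqrt m\le\frac1{10}$. Thus $\mathbb E\|\widehat B\|_*<\frac15$.

**The error probability.** The difference $\|\widehat A\|_*-\|\widehat B\|_*$ is at most $1$ by (3), and its mean exceeds $\frac14$. So it is positive with probability at least $\frac14$, and then the only test made by Algorithm 2 is wrong. Since $m\alpha^2/32\ge b^2/100$, the bound (2) forces
$$c\ge\frac{e^{b^2/100}}{128\log4}=e^{\Omega(n^2)}.\qquad∎$$

### 12.2 Proof of Proposition 8

**Assumption (A4).** Suppose that (A1)–(A4) hold and $d\ge7$. Let $\delta=\max_e\|\Delta_e\|_F$, which is positive by (1). A hidden node is adjacent to at most two leaves, so some four leaves have four distinct neighbors. In their quartet, the path from $X_1$ to $X_2$ contains a hidden edge $e$. Cutting it as in (6) gives
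$$\|P_{12}-P_1P_2^\top\|_1\le\|\Delta_e\|_1\le k\delta .$$

If $M$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$ and $N$ has rank one, then $\sum_{j\ge2}\sigma_j\le\|M-N\|_*$ (Mirsky, 1960). Since $\|M\|_F\ge\sigma_1$, this and (3) give $D_{12}\le k\delta$. In the same way $D_{34}\le k\delta$.

The norms of a probability table are at most $1$, so (7) yields $\theta\le2k\delta$. But (A4) requires $\theta\ge(k^2+k)\delta>2k\delta$, a contradiction.

**Condition (A4′).** Take $n=k=2$ and root the tree at a hidden node. Let all variables be uniform signs, with each leaf equal to its neighbor. Working upwards from the leaves, give each hidden edge $e$ the correlation
$$\varepsilon_e=\frac1{17}\prod_{f\text{ hidden, strictly below }e}\varepsilon_f ,$$
where an empty product is $1$. Then (A1)–(A3) hold and $\|\Delta_e\|_1=\varepsilon_e$.

The correlation $\rho_{ij}\in(0,1]$ of two leaves is the product of the $\varepsilon_f$ on the path between them, and $P_{ij}$ has singular values $\frac12$ and $\frac12\rho_{ij}$. Therefore
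$$\|P_{ij}\|_*\ge\tfrac12,\qquad D_{ij}=\tfrac12\Big(1+\rho_{ij}-\sqrt{1+\rho_{ij}^2}\Big)\ge\tfrac14\rho_{ij}.$$

In any quartet, the middle path leaves at least one of its ends, say $H$, through the edge $e$ to the parent of that end. The path from $X_1$ to $X_2$ then lies below $e$, so $\rho_{12}\ge17\varepsilon_e$. By (7),
$$\theta\ge\rho_{12}/8>2\varepsilon_e=2\|\Delta_e\|_1 .\qquad∎$$
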